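# The Jiang–Sidiropoulos Condition and the Identification of CANDECOMP/PARAFAC Models with Two Fixed Factors and a Short Generic Third Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jiang and Sidiropoulos proved that an $F$-term CANDECOMP/PARAFAC (CP) decomposition whose third component matrix $\mathbf C$ has full column rank is unique exactly when no nontrivial combination of the columns of $\mathbf A\odot\mathbf B$ is a Kronecker product. We show that their condition can remain necessary and sufficient when $\mathbf C$ has only a small fraction of $F$ rows. Fix complex matrices $\mathbf A$ ($I\times F$) and $\mathbf B$ ($J\times F$) and an integer $1\le\mu<F$. Assume that the vectors $\mathbf y$ with $\operatorname{rank}(\mathbf A\operatorname{diag}(\mathbf y)\mathbf B^T)\le\mu$ form a set of dimension $\mu$, the least possible value. Then, for almost every $K\times F$ matrix $\mathbf C$ with $K\ge F/\mu+8(I+J)$, the array has rank $F$, and its decomposition is unique if and only if the Jiang–Sidiropoulos condition holds. The closest earlier criteria cover every admissible $\mathbf C$, but need $K\ge F-\mu+1$ under a stronger assumption on $\mathbf A$ and $\mathbf B$. Our assumption follows from a linear rank test, which explicit pairs with $F=IJ/(\mu+1)^2$ pass. Examples show that the term $F/\mu$ cannot be lowered for $\mu\ge2$, and that an additional term of order $I+J$ is unavoidable for $\mu\ge3$.**

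***Index Terms*—CANDECOMP, identifiability, Khatri–Rao product, PARAFAC, three-way array analysis, uniqueness.**

## I. Introduction

A low-rank matrix determines the column spaces of its factors, but not the factors themselves. A three-way array often determines much more. In the CANDECOMP/PARAFAC (CP) model

$$x_{i,j,k}=\sum_{f=1}^F a_{i,f}\,b_{j,f}\,c_{k,f},\tag{1}$$

the component matrices $\mathbf A$, $\mathbf B$, $\mathbf C$, with $I$, $J$, $K$ rows, can be identifiable up to permutation and scaling of their columns [2]. This is the basis of blind multiuser reception [3]. There, two matrices describe the channels and spreading codes, and the third contains the transmitted samples. It is then natural to fix $\mathbf A$ and $\mathbf B$ and ask how many snapshots $K$ are needed.

Jiang and Sidiropoulos [1] found the exact uniqueness condition when $\mathbf C$ has full column rank; see also [4]. Their Condition A involves only $\mathbf A$ and $\mathbf B$, and it allows $F$ to be of order $IJ$. However, full column rank requires $K\ge F$.

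The closest later work is that of Domanov and De Lathauwer [5], [6], continued by Gubkin [7]. They strengthen Condition A to a condition $(U_{\mu+1})$, which controls the combinations of rank at most $\mu$. In return, the rank of $\mathbf C$ may drop to $F-\mu+1$. Since $\mu<\min(I,J)$, this is a small saving when $F$ is much larger than $I+J$. Other criteria for given matrices are due to Lovitz and Petrov [8], Koiran [9], and Kothari, Moitra and Wein [10]. None of these criteria applies once $F>I+J+K$. Much larger ranks are accessible when all three matrices are generic [11]–[13], but such results give no information about a prescribed pair $(\mathbf A,\mathbf B)$.

This paper treats a prescribed pair and a generic $\mathbf C$. We show that control of the combinations of rank at most $\mu$ *divides* the required number of rows by $\mu$, up to an additive term. Under a hypothesis weaker than $(U_{\mu+1})$, Condition A is necessary and sufficient for uniqueness as soon as

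$$K\ge F/\mu+8(I+J).\tag{2}$$

For instance, suppose that $I=J=1000$, $F=810\,000$, and the hypothesis holds with $\mu=100$, as it does for almost all pairs. Then $K=24\,100$ suffices, whereas [5]–[7] need $K\ge809\,002$. For even $I=J$, $\mu=I/2$ and $F=I^2/4$, the value $K=17I$ suffices. To our knowledge, no earlier condition on two given component matrices yields uniqueness with $F$ quadratic in $I+J+K$.

The result has two limitations. It excludes a null set of matrices $\mathbf C$, which depends on $(\mathbf A,\mathbf B)$, so it does not certify an individual $\mathbf C$. Also, it goes beyond [1] only when $\mu\ge2$ and the right side of (2) is below $F$. The constant 8 is not optimized.

Section II states the problem, and Section III outlines the argument. Section IV proves the main theorem and a lower bound. Section V gives a linear test and two examples, and Section VI concludes. The main lemma is proved in the Appendix.

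### A. Notation

We work over $\mathbb C$. The number of nonzero entries of $\mathbf y$ is $\omega(\mathbf y)$, and $\odot$ is the Khatri–Rao product. The $f$th columns of $\mathbf A$ and $\mathbf B$ are $\mathbf a_f$ and $\mathbf b_f$. The dimension of an algebraic set is the largest dimension of its irreducible components. *Generic* means outside a proper algebraic subset, and hence almost everywhere. We put $n=I+J-2$, which is the dimension of the variety of rank-one $I\times J$ matrices taken up to scale.

## II. CP Model and Problem Statement

Define

$$\mathbf M(\mathbf y)=\mathbf A\operatorname{diag}(\mathbf y)\mathbf B^T=\sum_f y_f\,\mathbf a_f\mathbf b_f^T,\qquad V=\{\mathbf M(\mathbf y):\mathbf y\in\mathbb C^F\}.$$

The $k$th frontal slice of the array (1) is $\mathbf M(\mathbf y)$, with $\mathbf y$ the $k$th row of $\mathbf C$. The decomposition is *unique* if every expression of the array as a sum of at most $F$ rank-one arrays has the same terms as (1), up to order. The condition of [1] reads as follows.

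*Condition A:* $\operatorname{rank}\mathbf M(\mathbf y)\le1$ only if $\omega(\mathbf y)\le1$.

The main theorem of [1] says that, when $\mathbf C$ has full column rank, uniqueness is equivalent to Condition A. We want the same equivalence for $K<F$. Some hypothesis is needed, because Condition A alone can require $K$ to be close to $F$ (Theorem 2 with $\mu=1$). Put

$$Z_p=\{\mathbf y\in\mathbb C^F:\operatorname{rank}\mathbf M(\mathbf y)\le p\},$$

and let $1\le\mu<F$ be an integer.

*Condition $D_\mu$:* $\dim Z_\mu\le\mu$.

The set $Z_\mu$ always contains the vectors with $\omega(\mathbf y)\le\mu$, so its dimension cannot be smaller than $\mu$. Condition $(U_{\mu+1})$ of [5] requires that $Z_\mu$ contain nothing else. Condition $D_\mu$ allows other solutions and restricts only their dimension. In particular, it does not imply Condition A; see Section V-B.

## III. Roadmap of Uniqueness Results

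Full column rank of $\mathbf C$ ensures that the slices span $V$. The rank-one matrices of any competing decomposition must then span $V$ too, and Condition A finishes the proof.

For $K<F$, the slices span a proper subspace of $V$. We must exclude other spaces $\bar V$ that contain the slices and are spanned by at most $F$ rank-one matrices. We do so by counting parameters, a device that goes back to Strassen [11] for generic arrays and to Wax and Ziskind [14] for sensor arrays. If $\bar V$ has $e$ dimensions outside $V$, then containing the slices imposes at least $Ke$ conditions on $\mathbf C$. The task is to show that such spaces depend on only about $Fe/\mu$ parameters.

*Lemma 1:* Assume Condition $D_\mu$. Then the matrices $\mathbf a_f\mathbf b_f^T$ are linearly independent. If $P\supseteq V$ is a linear space of $I\times J$ matrices of dimension $F+e$, then

$$\dim\{\mathbf N\in P:\operatorname{rank}\mathbf N\le p\}\le e+p,\qquad 0\le p\le\mu.\tag{3}$$

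*Proof:* Let $Z\ne\mathbb C^F$ be an irreducible component of $Z_p$. It is not invariant under translation along some coordinate axis. Adding that axis to $Z$ gives a subset of $Z_{p+1}$ of larger dimension. Hence $\dim Z_{p+1}\ge\min(F,\dim Z_p+1)$. Since $\dim Z_\mu\le\mu<F$, downward induction gives $\dim Z_p\le p$ for all $p\le\mu$. The case $p=0$ is the asserted independence.

Every component of the cone in (3) contains the origin. The $e$ linear equations of $V$ in $P$ therefore lower its dimension by at most $e$. The resulting intersection has dimension at most $\dim Z_p\le p$. □

By (3), a family of rank-one matrices in $P$ has at most $e$ parameters, apart from scale. The next lemma gains almost a factor $\mu$ when there are many independent families.

*Lemma 2:* Assume Condition $D_\mu$, and let $P$ and $e$ be as in Lemma 1. Let $Y_1,\dots,Y_t\subseteq P$ be irreducible closed cones of matrices of rank at most one, each of dimension at least $\sigma+1$. Suppose that one matrix can be chosen from each cone so that the $t$ matrices are linearly independent. Then $\sigma\le e$. If, in addition, $p$ and $\nu$ are integers with $1\le p\le\mu$, $\nu\ge2$ and $t\ge2e+p^2\nu^2$, then

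$$\sigma\le\frac ep+\frac{e}{p(\nu-1)}.\tag{4}$$

The proof adds $p$ of the cones and applies (3). A sum of cones can have much smaller dimension than the sum of their dimensions, so the $p$ cones must be selected with care. This is done in the Appendix.

## IV. Main Results

### A. A Necessary and Sufficient Condition

*Theorem 1:* Let $(\mathbf A,\mathbf B)$ satisfy Condition $D_\mu$ for some $1\le\mu<F$, and let

$$K\ge\min\{F,\;F/\mu+8(I+J)\}.$$

Then the following hold for generic $\mathbf C\in\mathbb C^{K\times F}$.

1. The only linear space that contains all $K$ slices and is spanned by at most $F$ rank-one matrices is $V$.
2. The array has rank $F$. Its $F$-term decompositions are finite in number. They correspond one-to-one to the bases of $V$ formed of rank-one matrices, up to order and scaling.
3. The decomposition (1) is unique if and only if Condition A holds.

*Proof:* If $K\ge F$, the slices span $V$ for generic $\mathbf C$, and statement 1 is immediate. Assume therefore that (2) holds. Put

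$$K_0=F/\mu+3n+10\sqrt F.$$

Lemma 1 gives $F\le IJ$, so $\sqrt F\le(I+J)/2$. Hence $K_0<K$.

*Step 1: Parametrizing the competitors.* Fix integers $e,w\ge0$ with $e+w\le F$ and $w<F$. Let $\mathcal S_{e,w}$ be the set of linearly independent $(e+w)$-tuples of rank-one matrices, each taken up to scale, with two properties:

- the first $e$ matrices are independent modulo $V$;
- the last $w$ matrices lie in the space $P$ spanned by $V$ and the first $e$.

The span $\bar V$ of such a tuple satisfies $\dim(V\cap\bar V)=w$. Conversely, every space $\bar V\ne V$ spanned by at most $F$ rank-one matrices arises in this way. We claim that

$$\dim\mathcal S_{e,w}\le eK_0.\tag{5}$$

The first $e$ matrices depend on at most $en$ parameters. Fix them, and thereby fix $P$. The possible choices of the other $w$ matrices form an open subset of the $w$th power of the projective variety of rank-one matrices in $P$. Each component of this open set is dense in a product of irreducible varieties, and that product contains an independent tuple. Let $\sigma_1\ge\dots\ge\sigma_w$ be the dimensions of the factors. It suffices to prove

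$$\sum_{t=1}^w\sigma_t\le e\,\bigl(F/\mu+2n+10\sqrt F\bigr).\tag{6}$$

*Step 2: Summing the dimensions.* The indices $t\le2e$ contribute at most $2en$. For the remaining indices write

$$t=2e+\tau,\qquad j=\lfloor\sqrt\tau/2\rfloor,$$

so that $1\le\tau\le F$ and $4j^2\le\tau$. Apply Lemma 2 to the cones over the first $t$ factors, with $\sigma=\sigma_t$.

- If $j\le1$, that is, $\tau\le15$, then $\sigma_t\le e$.
- If $2\le j\le\mu$, take $p=j$ and $\nu=2$. This gives $\sigma_t\le2e/j$.
- If $j>\mu$, take $p=\mu$ and $\nu=\lfloor2j/\mu\rfloor\ge2$. Then $p\nu\le2j$, and $2j<\mu(\nu+1)\le3\mu(\nu-1)$. This gives $\sigma_t\le e/\mu+3e/(2j)$.

Thus $\sigma_t\le e/\mu+2e/j$ whenever $j\ge2$. The terms $e/\mu$ add up to at most $eF/\mu$.

Each $j\ge2$ occurs for at most $8j+4\le10j$ values of $\tau$, so its terms $2e/j$ add up to at most $20e$. The values $\tau\le15$ contribute at most $e\min(15,F)$. Since $j\le\sqrt F/2$, these two contributions total at most $10e\sqrt F$. This proves (6), and hence (5).

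*Step 3: Counting the exceptional matrices $\mathbf C$.* By Lemma 1, passing from $\mathbf C$ to its $K$ slices is a linear isomorphism from $\mathbb C^{K\times F}$ onto $V^K$. For a given tuple in $\mathcal S_{e,w}$, the matrices $\mathbf C$ whose slices lie in $\bar V$ form a linear space of dimension $Kw$. As the tuple varies, these spaces sweep out a constructible set of dimension at most

$$eK_0+Kw.$$

If $e\ge1$, this is less than $K(e+w)\le KF$. If $e=0$, it is less than $KF$ because $w<F$. There are finitely many pairs $(e,w)$, so all exceptional matrices lie in a proper algebraic subset. This proves statement 1.

*Step 4: Conclusion.* In any decomposition with at most $F$ terms, the span of the matrices $\bar{\mathbf a}_f\bar{\mathbf b}_f^T$ contains the slices. By statement 1, there are exactly $F$ of these matrices and they form a basis of $V$.

Conversely, each rank-one basis of $V$ determines exactly one third component matrix, by expanding the slices in that basis. This matrix has no zero column, again by statement 1. By (3) with $e=0$ and $p=1$, the space $V$ contains finitely many rank-one matrices up to scale. This proves statement 2.

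Under Condition A, these matrices are just the $\mathbf a_f\mathbf b_f^T$, so there is one basis. If Condition A fails, some $\mathbf M(\mathbf y)$ with $\omega(\mathbf y)\ge2$ has rank at most one. By independence, it is nonzero and is not a multiple of any $\mathbf a_f\mathbf b_f^T$. As in [1], exchanging it for a term with $y_f\ne0$ gives a second basis. This proves statement 3. □

*Remark 1:* Suppose that $\mathbf A$ and $\mathbf B$ are real and satisfy Condition $D_\mu$ over $\mathbb C$. A proper complex algebraic subset meets $\mathbb R^{K\times F}$ in a null set. Hence statement 1 holds for almost every real $\mathbf C$. By Step 4, the real decomposition is then unique if and only if Condition A holds for real $\mathbf y$.

### B. Sharpness

We first determine a range in which generic pairs satisfy the hypothesis. A related generic count appears in [13].

*Lemma 3:* If $\mu<\min(I,J)$ and $\mu<F\le\mu+(I-\mu)(J-\mu)$, then a generic pair $(\mathbf A,\mathbf B)$ satisfies Condition $D_\mu$.

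*Proof:* Fix a generic $\mathbf A$. The matrix $\mathbf A\operatorname{diag}(\mathbf y)$ has rank $\rho=\min(\omega(\mathbf y),I)$. The vectors $\mathbf y$ with $\rho\le\mu$ form a set of dimension $\mu$.

Now fix $\mathbf y$ with $\rho>\mu$. As $\mathbf B$ varies, the $J$ columns of $\mathbf M(\mathbf y)$ range freely over a space of dimension $\rho$. The requirement $\operatorname{rank}\mathbf M(\mathbf y)\le\mu$ therefore has codimension $(\rho-\mu)(J-\mu)$ in $\mathbf B$. For generic $\mathbf B$, a $d$-dimensional set of vectors $\mathbf y$ with the same $\rho$ consequently meets $Z_\mu$ in dimension at most

$$d-(\rho-\mu)(J-\mu).\tag{7}$$

For $\rho<I$ we have $d\le\rho$, and for $\rho=I$ we have $d\le F$. In both cases (7) is at most $\mu$. □

*Theorem 2:* Let $\mu\ge1$, let $I,J>2\mu$, and put $F=(I-\mu)(J-\mu)$. A generic pair $(\mathbf A,\mathbf B)$ satisfies Conditions A and $D_\mu$. Nevertheless, no matrix $\mathbf C$ gives a unique decomposition if

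$$K<\frac F\mu\cdot\frac{I+J-2}{I+J-\mu}.\tag{8}$$

The right side of (8) is at least $F/\mu$ when $\mu\ge2$. It is at least $F/\mu+(I+J)/36$ when $\mu\ge3$ and $I=J$.

*Proof:* Lemma 3 gives Condition $D_\mu$. By [13, Corollary 1.7], the decomposition is generically unique when $3\le I\le J\le F\le K$ and $F\le(I-1)(J-1)$. We may assume $I\le J$, and our value of $F$ lies in this range. Taking $K=F$ and applying [1] shows that Condition A holds generically.

Since $IJ-F=\mu(I+J-\mu)$, inequality (8) says that $F(I+J+K)-IJK>2F$. Every nonempty fiber of the map from $(\mathbf A,\mathbf B,\mathbf C)$ to the array therefore has dimension greater than $2F$. A unique decomposition has a fiber of dimension $2F$, coming from the column scalings. Hence uniqueness fails.

The right side of (8) exceeds $F/\mu$ by

$$\frac{F(\mu-2)}{\mu(I+J-\mu)},$$

which is nonnegative for $\mu\ge2$. If $I=J$ and $\mu\ge3$, put $\ell=I-\mu>\mu$. The excess is then $\ell^2(\mu-2)/(\mu(2\ell+\mu))\ge\ell/9\ge(I+J)/36$. □

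Thus, for the square formats of Theorem 2 with $\mu\ge3$, the least number of generic rows that works for all pairs satisfying Conditions A and $D_\mu$ is $F/\mu+\Theta(I+J)$.

## V. Discussion

### A. A Linear Test and an Explicit Family

Let $\mathcal C_m(\mathbf A)$ denote the matrix of all $m\times m$ minors of $\mathbf A$. Up to repeated and zero rows, $\mathcal C_2(\mathbf A)\odot\mathcal C_2(\mathbf B)$ is the matrix $\mathbf U$ that linearizes Condition A in [1]. Its higher analogs were used in [5], with $m=F-\operatorname{rank}\mathbf C+2$. The same test now applies to much smaller $K$.

*Corollary 1:* Let $1\le\mu<F$. Suppose that $\mathcal C_{\mu+1}(\mathbf A)\odot\mathcal C_{\mu+1}(\mathbf B)$ has full column rank or, more generally, that $(U_{\mu+1})$ holds. Then the decomposition is unique for generic $\mathbf C$ with $K\ge F/\mu+8(I+J)$.

*Proof:* By the Cauchy–Binet formula, the stated matrix maps the vector of products of $\mu+1$ distinct entries of $\mathbf y$ to the vector of minors of order $\mu+1$ of $\mathbf M(\mathbf y)$. Full column rank thus gives $(U_{\mu+1})$, as observed in [5]. This in turn gives $D_\mu$.

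Suppose that $\operatorname{rank}\mathbf M(\mathbf y)\le1$ and $\omega(\mathbf y)\ge2$. Changing at most $\mu-1$ zero entries of $\mathbf y$ produces a vector in $Z_\mu$ with more than $\mu$ nonzero entries. This contradicts $(U_{\mu+1})$. So Condition A holds, and Theorem 1 applies. □

Here is an explicit family that passes the test. It is similar in spirit to the sparse specializations used for second-order minors in [15]. Put $m=\mu+1$, and index the terms by the cells $(i,j)$ of an $I_0\times J_0$ grid with $I_0J_0\ge m$. With $\mathbf e_i$ denoting unit vectors, set

$$\mathbf a_{(i,j)}=\mathbf e_i\otimes(1,j,\dots,j^{m-1})^T,\qquad \mathbf b_{(i,j)}=\mathbf e_j\otimes(1,i,\dots,i^{m-1})^T.$$

Then $I=mI_0$, $J=mJ_0$, and $F=IJ/(\mu+1)^2$.

The column of the test matrix indexed by a set $\Sigma$ of $m$ cells is $(\bigwedge_{f\in\Sigma}\mathbf a_f)\otimes(\bigwedge_{f\in\Sigma}\mathbf b_f)$. Its second factor is nonzero, because Vandermonde vectors of length $m$ with at most $m$ distinct nodes are independent. The support of that factor determines how many cells of $\Sigma$ lie in each grid column. Sets with different counts therefore give columns with disjoint supports.

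Now fix the counts. At most $m$ grid columns are occupied, and the vectors $\mathbf a_{(i,j)}$ in those grid columns are all independent. The first factors for the different sets $\Sigma$ are thus independent. Hence the test matrix has full column rank.

### B. A Counter-Example to Uniqueness

Both alternatives in statement 3 of Theorem 1 occur with $K$ much smaller than $F$. Let $I=J\ge8$, $1\le\mu\le I/4$, and $F=(I-\mu)^2$. Take a generic $I\times(F+1)$ matrix $\tilde{\mathbf A}$. Choose the $J$ rows of $\tilde{\mathbf B}$ generically in the kernel of $\tilde{\mathbf A}$, and let $\mathbf A,\mathbf B$ consist of the first $F$ columns of $\tilde{\mathbf A},\tilde{\mathbf B}$. Since $\tilde{\mathbf A}\tilde{\mathbf B}^T=\mathbf 0$, we have

$$\mathbf M(1,\dots,1)=-\mathbf a_{F+1}\mathbf b_{F+1}^T.$$

So Condition A fails. We check that Condition $D_\mu$ holds.

For $\mathbf y\in\mathbb C^{F+1}$, let $\rho$ be the rank of $\tilde{\mathbf A}\operatorname{diag}(\mathbf y)$ on the kernel of $\tilde{\mathbf A}$. Consider the linear forms $u$ on $\mathbb C^I$ for which some linear form $v$ satisfies $y_fu(\mathbf a_f)=v(\mathbf a_f)$ for all $f$. They form a space of dimension $I-\rho$. There are three cases.

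- Suppose $\rho\le I-2$. For independent forms $u,u'$ in this space, the quadric $uv'-u'v$ vanishes at all $F+1\ge I(I+1)/2$ generic columns, and hence identically. Thus $v=\lambda u$, with one scalar $\lambda$ for the whole space. It follows that $y_f=\lambda$ for all but at most $\rho$ indices. These vectors $\mathbf y$ form a set of dimension at most $\rho+1$.
- Suppose $\rho=I-1$. Then $y_f=v(\mathbf a_f)/u(\mathbf a_f)$ for all but at most $I-1$ indices. The dimension is at most $3I$.
- Suppose $\rho=I$. The dimension is at most $F+1$.

The count (7) applies for $\rho>\mu$. Together with these bounds, it shows that the solutions of $\operatorname{rank}(\tilde{\mathbf A}\operatorname{diag}(\mathbf y)\tilde{\mathbf B}^T)\le\mu$ form a set of dimension at most $\mu+1$. This set is invariant under adding multiples of $(1,\dots,1)$. Its section $y_{F+1}=0$ is $Z_\mu$, which therefore has dimension at most $\mu$.

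By Theorem 1, a generic $\mathbf C$ satisfying (2) gives an array of rank $F$ with finitely many decompositions, and with more than one.

## VI. Conclusions

For a fixed pair satisfying Condition $D_\mu$, a generic third component matrix with $F/\mu+8(I+J)$ rows identifies the CP model exactly when a matrix of full column rank does. The Jiang–Sidiropoulos condition is necessary and sufficient in this range. For $\mu\ge3$, both terms of the bound are needed, the second up to its constant. It remains open whether the additive term can be reduced when $I+J$ is much larger than $\sqrt F$, and which explicit matrices $\mathbf C$ with so few rows avoid the exceptional set.

## Appendix: Proof of Lemma 2

The bound $\sigma\le e$ is (3) with $p=1$. We prove (4).

Linear independence is an open condition, so we may choose independent matrices $\mathbf u_f\mathbf v_f^T\in Y_f$, $f=1,\dots,t$, that are smooth points of their cones. Let $H_f$ be a $(\sigma+1)$-dimensional subspace of the tangent space of $Y_f$ at this point that contains $\mathbf u_f\mathbf v_f^T$. Since $Y_f$ consists of matrices of rank at most one, each element of $H_f$ has the form

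$$\mathbf u_f\boldsymbol\beta^T+\boldsymbol\alpha\mathbf v_f^T.\tag{9}$$

*Step 1: Finding points in good position.* Put $R=p\nu$. We claim that, after transposing all matrices if necessary, there are $R$ indices such that

- their vectors $\mathbf v_f$ are linearly independent;
- they split into $\nu$ blocks of size $p$, and the vectors $\mathbf u_f$ within each block are linearly independent.

First, any subspace of dimension at most $p-1$ contains $\mathbf u_f$ for at most $e+p-1$ indices $f$. Indeed, the corresponding independent matrices span a subspace of $P$ whose elements have rank at most $p-1$, and (3) applies. The same statement holds for the vectors $\mathbf v_f$.

Select indices one at a time, filling the blocks in order. Require the new $\mathbf v_f$ to be outside the span of all earlier $\mathbf v$'s. Require the new $\mathbf u_f$ to be outside the span of the earlier $\mathbf u$'s of the current block. If the process stops early, then all but at most $e+p-1$ indices have $\mathbf v_f$ in one subspace of dimension at most $R-1$.

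In that case, repeat the process on those indices, with the roles of $\mathbf u$ and $\mathbf v$ exchanged. If it stops early again, then at least $t-2(e+p-1)$ independent matrices lie in the tensor product of two spaces of dimension at most $R-1$. This is impossible, because

$$t-2(e+p-1)\ge R^2-2p+2>(R-1)^2.$$

The claim follows. From now on we use only these $R$ indices.

*Step 2: Recording the possible overlaps.* For an element (9) of $H_f$, the class of $\boldsymbol\beta$ modulo $\mathbf v_f$ is well defined and depends linearly on the element. The class is zero for $\mathbf u_f\mathbf v_f^T$, so these classes form a space of dimension at most $\sigma$.

Let $G_f$ be the intersection of this space with the span of the classes of $\mathbf v_g$, $g\ne f$. The latter classes are independent, so each element of $G_f$ has unique coefficients with respect to them. Choose a set $N_f$ of $\dim G_f\le\sigma$ indices $g\ne f$ whose coefficients determine the elements of $G_f$.

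Draw an arc $f\to g$ for every $g\in N_f$. There are at most $R\sigma$ arcs.

*Step 3: Selecting $p$ indices with few arcs.* We use pipage rounding, in the matroid form of [16]. The sets of $p$ indices whose vectors $\mathbf u_f$ are independent are the bases of a matroid. Let $\Pi\subset\mathbb R^R$ be the convex hull of their indicator vectors. Every edge of such a base polytope is parallel to a difference $\mathbf e_f-\mathbf e_g$ of unit vectors [17].

The point $(1/\nu,\dots,1/\nu)$ is the average of the $\nu$ blocks, so it lies in $\Pi$. At this point the function

$$\Phi(\mathbf z)=\sum_{f\to g}z_fz_g$$

is at most $R\sigma/\nu^2=p\sigma/\nu$.

The function $\Phi$ is concave on every line parallel to some $\mathbf e_f-\mathbf e_g$. From a relative interior point of a face of positive dimension, we can therefore move parallel to an edge of that face and reach a smaller face without increasing $\Phi$. Repeating this leads to a vertex. We obtain a set $\Sigma$ of $p$ indices whose vectors $\mathbf u_f$ are independent, and such that at most $p\sigma/\nu$ arcs have both ends in $\Sigma$.

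*Step 4: Bounding the relations.* Consider a relation

$$\sum_{f\in\Sigma}\mathbf h_f=\mathbf 0,\qquad \mathbf h_f=\mathbf u_f\boldsymbol\beta_f^T+\boldsymbol\alpha_f\mathbf v_f^T\in H_f.$$

Reduce the rows modulo the span of $\{\mathbf v_g:g\in\Sigma\}$. The vectors $\mathbf u_f$ are independent, so every $\boldsymbol\beta_f$ lies in that span. The class of $\boldsymbol\beta_f$ thus belongs to $G_f$, and its coefficients outside $\Sigma$ vanish.

Associate with the relation the coefficient of $\mathbf v_g$ in $\boldsymbol\beta_f$, for each arc $f\to g$ inside $\Sigma$. This is a linear map, and we claim that it is injective. If all these coefficients vanish, then the class of $\boldsymbol\beta_f$ has zero coefficients on all of $N_f$, so it is zero. Hence $\mathbf h_f=\boldsymbol\alpha_f'\mathbf v_f^T$ for some $\boldsymbol\alpha'_f$. Independence of the $\mathbf v_f$ now forces every $\mathbf h_f$ to vanish.

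The space of relations therefore has dimension at most $p\sigma/\nu$, and

$$\dim\sum_{f\in\Sigma}H_f\ge p(\sigma+1)-p\sigma/\nu.\tag{10}$$

*Step 5: Conclusion.* Addition maps $\prod_{f\in\Sigma}Y_f$ into the matrices of rank at most $p$ in $P$. At the chosen smooth point, the image of its differential contains $\sum_{f\in\Sigma}H_f$. As in Terracini's lemma, the dimension of the image of the map is at least the rank of this differential. Combining (10) with (3) gives

$$p(\sigma+1)-p\sigma/\nu\le e+p.$$

Thus $\sigma\le e\nu/(p(\nu-1))$, which is (4). □

## References

[1] T. Jiang and N. D. Sidiropoulos, "Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints," *IEEE Trans. Signal Process.*, vol. 52, pp. 2625–2636, 2004.

[2] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, pp. 95–138, 1977.

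[3] N. D. Sidiropoulos, G. B. Giannakis, and R. Bro, "Blind PARAFAC receivers for DS-CDMA systems," *IEEE Trans. Signal Process.*, vol. 48, pp. 810–823, 2000.

[4] L. De Lathauwer, "A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 28, pp. 642–666, 2006.

[5] I. Domanov and L. De Lathauwer, "On the uniqueness of the canonical polyadic decomposition of third-order tensors," Parts I and II, *SIAM J. Matrix Anal. Appl.*, vol. 34, pp. 855–875 and 876–903, 2013.

[6] I. Domanov and L. De Lathauwer, "Canonical polyadic decomposition of third-order tensors: Relaxed uniqueness conditions and algebraic algorithm," *Linear Algebra Appl.*, vol. 513, pp. 342–375, 2017.

[7] P. Gubkin, "On unique tensor rank decomposition of 3-tensors," arXiv:2112.13793.

[8] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," *Forum Math. Sigma*, vol. 11, e27, 2023.

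[9] P. Koiran, "An efficient uniqueness theorem for overcomplete tensor decomposition," arXiv:2404.07801.

[10] P. K. Kothari, A. Moitra, and A. S. Wein, "Overcomplete tensor decomposition via Koszul–Young flattenings," arXiv:2411.14344.

[11] V. Strassen, "Rank and optimal computation of generic tensors," *Linear Algebra Appl.*, vol. 52/53, pp. 645–685, 1983.

[12] C. Bocci, L. Chiantini, and G. Ottaviani, "Refined methods for the identifiability of tensors," *Ann. Mat. Pura Appl.*, vol. 193, pp. 1691–1702, 2014.

[13] I. Domanov and L. De Lathauwer, "Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL," *SIAM J. Matrix Anal. Appl.*, vol. 36, pp. 1567–1589, 2015. Numbering as in arXiv:1405.6238.

[14] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, pp. 996–1000, 1989.

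[15] J. Dastidar, T. Weicht, and A. S. Wein, "Improving the threshold for finding rank-1 matrices in a subspace," arXiv:2504.17947.

[16] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, pp. 1740–1766, 2011.

[17] I. M. Gelfand, R. M. Goresky, R. D. MacPherson, and V. V. Serganova, "Combinatorial geometries, convex polyhedra, and Schubert cells," *Adv. Math.*, vol. 63, pp. 301–316, 1987.
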